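# Learning nested rectangles with limited storage: the effect of dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many passes a learner with limited memory must make through $n$ examples to fit them with a smallest set of nested axis-parallel rectangles. If $R$ rectangles suffice, then so do $R+1$ passes. Heath, Kasif, Kosaraju, Salzberg and Sullivan showed that $R$ passes are necessary for deterministic comparison-based learners that store $O(R)$ examples, provided that $n$ is exponential in $R$. We prove lower bounds for all randomized learners, on data sets of polynomial size. In three or more dimensions $R$ passes are necessary, and in four dimensions this holds even with $\Omega(n/R^3)$ bits of memory. In the plane $R^{1-\varepsilon}$ passes are necessary, for every $\varepsilon>0$. On the line we give a faster algorithm and a matching lower bound: with storage proportional to $R$, the number of passes is $\Theta(\min\{R,\log n/\log\log n\})$. In particular, the known polylogarithmic-pass algorithm for the line has no counterpart in any higher dimension.

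*Keywords:* incremental learning, nested rectangles, data streams, lower bounds

## 1. Introduction

A learner that cannot hold its training set must make up for this by reading the set again. Heath *et al.* (1996) studied this exchange of memory for passes for concepts formed by nested rectangles. The natural algorithm finds one rectangle in each pass, working inwards, and the basic question is whether anything better is possible.

Their Theorem 10.1 says that nothing better is possible in a restricted setting. The learner must be deterministic and comparison-based, it may store only $O(R)$ examples, and the number of examples must exceed a constant times $R(2R+2)^R$. The last condition confines the theorem to $R=O(\log n/\log\log n)$, and they have no lower bound for larger concepts. On the line, they showed that larger concepts can in fact be learned in $O(\log^{3/2}n)$ passes. They left the design of efficient algorithms in more dimensions as an open problem.

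We show that this saving is peculiar to the line. Our results are described informally here and collected in Section 7.

- In three or more dimensions, the natural algorithm is optimal to within one pass once $n$ exceeds a fixed polynomial in $R$ and the memory size. The learner may use randomness and may encode its memory in any way.
- In the plane, $R^{1-\varepsilon}$ passes are necessary under a condition of the same kind. This answers the open problem negatively in every dimension above one.
- On the line, we improve the $O(\log^{3/2}n)$ bound to $O(\log n/\log\log n)$. We also determine, up to a constant factor, how the number of passes falls as storage is added.

## 2. Relevant work

The multi-pass model is due to Munro and Paterson (1980). Learning nested concepts by repeatedly taking closures is due to Helmbold *et al.* (1990). Balcan *et al.* (2012) use a similar method to learn decision lists with one round of communication per alternation. We know of no improvement to the bounds of Heath *et al.* (1996) for nested rectangles.

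Strong multi-pass lower bounds are known for other learning problems. Lyu *et al.* (2023) treat parities in high dimension. Chen *et al.* (2022) reduce pointer chasing to proper learning, for a concept class constructed for that purpose. Here both the class and the dimension are fixed. Some geometric problems become easy in that setting: linear programming takes a constant number of passes with $n^\varepsilon$ storage (Chan and Chen 2007).

Our lower bounds also rest on pointer chasing (Nisan and Wigderson 1993, Yehudayoff 2020, Mao *et al.* 2024). Versions with many copies, trees or many players have been applied to data streams by Feigenbaum *et al.* (2009), Guha and McGregor (2008), and Guruswami and Onak (2016). Lemmas 6.1 and 6.2(a) below are variants of these known results, and their proofs follow the established idea of counting the pointers about which much has been revealed.

For the plane we borrow the reversible pebbling strategy of Bennett (1989), and the labelling of graphs by random functions (Dwork *et al.* 2005). Our graph resembles that of Cohen and Pietrzak (2018). The new ingredients are the geometric simulations, the use of reversible pebbling to make a computation order-preserving, and an analysis that tolerates labels short enough to be guessed.

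## 3. The limited memory model

The learner reads the examples from a one-way tape, which it may rewind, and writes its rectangles on a write-only tape. It has $s\ge1$ bits of memory. Its next state may be any function of its present state, the current example, the pass number, and a random string for which it is not charged. It must succeed with probability at least $2/3$ on every input.

We sometimes measure memory in *locations*, each holding one example or one counter. Our hard data sets have integer coordinates of absolute value at most $n$, so $S$ locations amount to $s=O(S\log n)$ bits. The lower bounds use the same order of examples in every pass. The algorithms work even if the order changes.

The dimension $d$ is fixed, logarithms are to base 2, and $[K]=\{1,\dots,K\}$.

## 4. Definition of the learning problem

An example is a red or blue point of $\mathbb R^d$. A *nest* of size $L$ is a sequence $H_1\supseteq\dots\supseteq H_L$ of closed axis-parallel rectangles, each with a colour, together with a default colour. It gives a point the colour of the last rectangle containing it, or the default colour if there is none. Let $\mathrm{opt}(X)$ be the least size of a nest consistent with the data set $X$.

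The learner is told $n$ and $R$, and is promised that $|X|\le n$ and $\mathrm{opt}(X)\le R$. As in Heath *et al.* (1996), it must output a consistent nest of minimum size. Appending zero coordinates does not change $\mathrm{opt}$, so a lower bound in one dimension holds in all higher ones.

Write $\mathrm{box}(Y)$ for the smallest rectangle containing $Y$, with $\mathrm{box}(\emptyset)=\emptyset$. Each of the two alternating colour sequences $c_0,c_1,\dots$ defines a *greedy chain*
$$B_0=\mathbb R^d,\qquad B_t=\mathrm{box}\{x\in X\cap B_{t-1}: x\text{ has colour }c_t\}.$$
Its length is the number of nonempty $B_t$ with $t\ge1$. The following fact underlies the algorithms of Helmbold *et al.* and Heath *et al.*

**Lemma 4.1.** *The shorter greedy chain is a minimum consistent nest.*

*Proof.* An example in $B_t\setminus B_{t+1}$ has colour $c_t$, so a finite chain is a consistent nest with default colour $c_0$. Conversely, let $H_1,\dots,H_L$ be a minimum nest, and put $H_0=\mathbb R^d$ and $H_{L+1}=\emptyset$. Its colours $c_0,\dots,c_L$ alternate, since otherwise a rectangle could be deleted. Every example of colour $c_t$ in $H_{t-1}$ must lie in $H_t$. By induction $B_t\subseteq H_t$, so $B_{L+1}=\emptyset$. □

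## 5. Limited memory algorithms

### 5.1. *The simple algorithm*

One pass extends both greedy chains by a rectangle, and one of the chains is found to have ended by pass $R+1$. Thus $R+1$ passes and $O(R)$ locations suffice. With $O(1)$ locations we can first find which chain is shorter and then recompute it, using $2R+1$ passes. This is essentially Theorem 9.1 of Heath *et al.* Their Theorem 9.2 gives the alternative bound of $O(n/S)$ passes.

### 5.2. *Faster sampling on the line*

On the line the examples form at most $2R+1$ *runs* of a single colour. It is enough to find the two extreme examples of each run, because every interval of a greedy chain covers whole runs.

Like Heath *et al.*, we split the unresolved intervals and extract a change of colour from each. Our gain comes from sharing one random sample among all the intervals. Over $t$ phases, an average phase leaves only $O(R/t)$ of its pieces unresolved, and these hold a small share of the remaining examples.

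Assume $CR\le S\le n$ for a large constant $C$. Choose $m=\Theta(S)$, and put
$$\lambda=\log\big((S/R)\log n\big).$$
We maintain a partition of the line into *live* intervals and *settled* intervals. A settled interval contains examples of at most one colour, which we record. Initially the whole line is live. A phase takes two passes.

1. Draw $m$ independent uniform samples from the live examples, by reservoir sampling. Cut the live intervals at the sampled positions, and settle those positions. Call the remaining pieces *cells*.
2. Find the leftmost example of each colour in each cell. Settle every cell that lacks a colour. In each other cell, let $b$ be the further right of these two examples. Settle the part to the left of $b$, settle $b$ itself, and leave the part to the right of $b$ live.

After each phase we merge adjacent settled intervals unless they contain different colours.

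Let $a_i$ be the number of two-coloured cells in phase $i$. Each point $b$ begins a run other than the first, and it is never live again. Hence $\sum_i a_i\le2R$. Only $O(R)$ intervals survive a phase, so the algorithm fits in $S$ locations.

Let $n_i$ be the number of live examples after phase $i$. Let $q_i$ be the sum of the squared numbers of examples in the cells of phase $i$, divided by $n_{i-1}^2$, with $q_i=0$ if $n_{i-1}=0$. Then $q_i$ is the probability that two further samples fall in one cell. If they do, they are adjacent when all $m+2$ samples are sorted with ties broken at random. The expectation of $q_i$, given the earlier phases, is therefore at most $2/m$.

The Cauchy–Schwarz inequality gives $n_i^2\le a_iq_in_{i-1}^2$. Apply Markov's inequality to $\prod q_i$ and the arithmetic–geometric mean inequality to $\prod a_i$. With probability at least $2/3$,
$$n_t^2\le 3n^2\left(\frac{4R}{mt}\right)^t .$$
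Take $t=\lceil C'\log n/\lambda\rceil$ with $C'$ large. Then $mt/4R=\Omega(C'2^\lambda/\lambda)$, which is at least $2^{\lambda/2}$, and the right side is less than 1. One more phase settles the empty live intervals, and a last pass finds the extremes of the runs.

If the coordinates are integers of size $n^{O(1)}$, sampling is unnecessary. When $N$ integer positions are live, cut the live intervals into at most $m+2R$ cells of at most $\lceil N/m\rceil$ positions each. At most $a_iN/m$ positions stay live, and the same calculation applies. Together with Section 5.1, this proves the following.

**Theorem 5.1.** *For $CR\le S\le n$, a randomized comparison-based algorithm solves the problem on the line with $S$ locations in $O(\min\{R,\log n/\lambda\})$ passes. For integer coordinates of size $n^{O(1)}$, a deterministic algorithm achieves the same bound.*

## 6. Lower bounds

### 6.1. *A labelling problem*

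Consider a graph on nodes $1,\dots,k$ in which each node has a set of *parents* among the earlier nodes. Let $K$ be even. An *address* for node $t$ assigns a value in $[K]$ to each parent of $t$. The *table* $f_t$ has one entry in $[K]$ for each address, and all entries of all tables are independent and uniform.

The *label* $z_t$ is the entry of $f_t$ addressed by the labels of the parents of $t$. The *answer* is whether $z_k>K/2$. If the graph is the *path*, where the only parent of $t>1$ is $t-1$, this is ordinary pointer chasing.

The next two lemmas are proved in the Appendix. Both concern a $P$-pass algorithm with $s$ bits of memory.

**Lemma 6.1.** *Suppose that $t-1$ is a parent of $t$ for every $t>1$, and take $m$ independent systems of tables. Let the input be a segment determined by the even-numbered tables, followed by a segment determined by the odd-numbered tables. If $P\le(k-1)/2$, and the final state gives all $m$ answers with probability at least $2/3$, then $mK\le1620Ps$.*

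For $h\ge1$, define $\rho_h(t)$ recursively as the least positive integer $r$ such that fewer than $h$ parents $u$ of $t$ have $\rho_h(u)\ge r$. This is the round in which $t$ is reached by a parallel evaluation that may guess fewer than $h$ parent labels at each node.

**Lemma 6.2.** *Let the input consist of $k$ segments, determined by $f_k,f_{k-1},\dots,f_1$ in that order. Suppose that the final state gives the answer with probability at least $2/3$.*

(a) *If the graph is the path and $P<k$, then $K\le405k^2s$.*

(b) *For any graph, if $P<\rho_h(k)$, then $(5K/6)^h\le675kP^2s$.*

### 6.2. *The line*

**Theorem 6.1.** *Let $R\le n^{0.99}$ and $R\le S\le n$. On the line, every learner with $S$ locations needs $\Omega(\min\{R,\log n/\lambda\})$ passes. This holds even if it may output any consistent nest of size at most $S$.*

*Proof.* Put $k=\min\{R-1,\lfloor\log n/(1000\lambda)\rfloor\}$ and $m=\lfloor R/(k+1)\rfloor$. One pass is always needed, so we may assume that $k$ and $n$ are large. Use the graph in which every earlier node is a parent, with $m$ systems of tables $f^1,\dots,f^m$.

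List the pairs $(c,w)\in[m]\times[K]^k$ lexicographically, and give the $i$th pair the positions $2i-1$ and $2i$. Place a red example at $2i-1$ if $w_t=f^c_t(w_1,\dots,w_{t-1})$ for every odd $t$. Place a blue example at $2i$ if this holds for every even $t$. Present the blue examples first. For each $c$, exactly one pair receives both examples, namely the one whose $w$ is the sequence of labels of system $c$.

Group the other pairs of system $c$ by the first index at which $w$ differs from the labels, and by whether it is smaller or larger there. There are at most $2k$ groups. Each is consecutive and lacks one colour. The whole data set thus has at most $m(2k+2)$ runs. A greedy chain discards at least one run at its first step and both outer runs at each later step, if it starts with the colour opposite to the leftmost run. Hence $\mathrm{opt}\le m(k+1)\le R$.

Modify the learner to store its output, with endpoints rounded inwards to integers in $[n]$. In one more pass, let it record the examples within distance 1 of an endpoint. This takes $s=O(S\log n)$ bits. Two examples of different colours at consecutive positions are separated by some interval, so both are recorded. The final state therefore gives all $m$ answers.

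Let $K$ be the least even integer above $810ks/m$. Lemma 6.1 then forces $P+1>(k-1)/2$. Finally, $K=O(k^2(S/R)\log n)\le2^{4\lambda}$, so the number of positions is $2mK^k\le2n^{0.994}\le n$. □

### 6.3. *Programs as data sets*

We begin with the idea. Among the points $(u,W+1-u)$, only the one with $u=v$ lies weakly below and to the left of $(v,W+1-v)$. Two sides of a rectangle can therefore select one entry of a table. The remaining coordinates of the selected example set two other sides of the next rectangle, and these select an entry of the next table. Because the tables alternate in colour, the greedy chain reads one table at each step.

A *program* of width $W$ and length $T\ge2$ is a sequence of partial maps $g_1,\dots,g_T$ from $[W]$ to $[W]$. We require that the domain of $g_1$ is a single value $v_0$, and that $v_t=g_t(v_{t-1})$ is defined for $1\le t<T$. The program *accepts* if $v_{T-1}$ is in the domain of $g_T$.

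**Lemma 6.3.** *Suppose that one of the following holds.*

(i) *$d=4$.*

(ii) *$d=3$, and $g_t$ is nondecreasing whenever $T-t$ is odd.*

(iii) *$d=2$, every $g_t$ is nondecreasing, and the domain of $g_T$ is closed upwards in $[W]$.*

*Then there is a data set in $\mathbb Z^d$ with $\mathrm{opt}=T$ if the program accepts and $\mathrm{opt}=T-1$ otherwise. It consists of two fixed examples and sets $X_1,\dots,X_T$, where $X_t$ depends on no map other than $g_t$. Its size and the absolute values of its coordinates are at most $5TW$.*

*Proof.* Colour $X_t$ blue for odd $t$ and red for even $t$. Define $B_0=\mathbb R^d$ and $B_t=\mathrm{box}(X_t\cap B_{t-1})$. We shall arrange that

1. $B_1,\dots,B_{T-1}$ are nonempty, and $B_T$ is nonempty exactly when the program accepts;
2. for $1\le t\le T$, the rectangle $B_t$ is disjoint from $X_i$ for $i<t$, and contains $X_i$ for $i\ge t+2$.

The fixed examples are red, and lie at $\pm((T+1)W+1)(1,\dots,1)$. All other examples will be interior to the cube they span.

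These properties suffice. By property 2, the examples in $B_{t-1}$ with the colour of $X_t$ belong to $X_t,X_{t+2},\dots$, and those outside $X_t$ already lie in $B_t$. Also, $B_T$ contains only examples of $X_T$. So the $B_t$ form the greedy chain whose first rectangle is blue. The other chain begins with the whole cube and then follows this one. Lemma 4.1 and property 1 give the value of $\mathrm{opt}$.

Put $L_t=(T-t)W$ and $\bar u=W+1-u$. Call $\{L_t+1,\dots,L_t+W\}$ *band $t$*. The bands are disjoint and move downwards as $t$ increases.

*Cases (i) and (iii).* Let $e_t(u)=(L_t+u,L_t+\bar u)$ in case (i), and $e_t(u)=L_t+u$ in case (iii). For each $u$ in the domain of $g_t$, put in $X_t$ the point
$$p_t(u)=\big(e_{t-1}(u),\,e_t(g_t(u))\big),$$
with the two halves exchanged when $t$ is even. For $t<T$, add the *anchor* $a_t=(t-T,\dots,t-T)$.

We claim that for $1\le t<T$, the lower corner of $B_t$ is $a_t$ and the upper corner is $p_t(v_{t-1})$. This is immediate for $t=1$. Suppose it holds for $t-1$. Then $p_t(u)\in B_{t-1}$ exactly when $e_{t-1}(u)\le e_{t-1}(v_{t-1})$ in each coordinate, since in the other half we compare band $t$ with band $t-2$.

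In case (i) this condition says $u=v_{t-1}$. In case (iii) it says $u\le v_{t-1}$, and for $t<T$ monotonicity then gives $p_t(u)\le p_t(v_{t-1})$. As $a_t\in B_{t-1}$, the claim follows. The same condition at $t=T$ proves property 1, using upward closure in case (iii).

*Case (ii).* For each $u$ in the domain of $g_t$, write $w=g_t(u)$ and put two points in $X_t$:
$$
\begin{array}{lll}
(L_{t-1}+u,\ L_{t-1}+\bar u,\ L_t+w), & (L_{t-1}+u,\ L_{t-1}+\bar u,\ -L_t-\bar w) & \text{if } T-t\text{ is even},\\[2pt]
(L_t+w,\ 0,\ L_{t-1}+u), & (0,\ L_t+\bar w,\ -L_{t-1}-\bar u) & \text{if } T-t\text{ is odd}.
\end{array}
$$
For $t<T$, add the anchor $(t-T,t-T,0)$. We claim that for $1\le t<T$,
$$B_t=[t-T,\,L_i+v_i]\times[t-T,\,L_i+\bar v_i]\times[-L_j-\bar v_j,\,L_j+v_j],$$
where $(i,j)=(t-1,t)$ if $T-t$ is even and $(i,j)=(t,t-1)$ if $T-t$ is odd.

Again $t=1$ is immediate, so assume the claim for $t-1$. If $T-t$ is even, the first two coordinates of $B_{t-1}$ admit exactly the two points with $u=v_{t-1}$. This proves the claim for such $t$, and also property 1 when $t=T$. If $T-t$ is odd, the third coordinate admits the first point when $u\le v_{t-1}$ and the second when $u\ge v_{t-1}$. Since $g_t$ is nondecreasing, the four sides not set by the anchor are all attained at $u=v_{t-1}$, as claimed.

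*Property 2.* In all three cases, for $t<T$, every side of $B_t$ either is set by the anchor or has absolute value in band $t-1$ or band $t$. For $i\ge t+2$, each coordinate of a non-anchor point of $X_i$ is zero or has absolute value in a lower band, and the anchor of $X_i$ is nearer the origin. Hence $X_i\subseteq B_t$. For $i<t\le T$, each non-anchor point of $X_i$ has a coordinate with absolute value in band $i-1$, beyond the corresponding side of $B_t$. The anchor of $X_i$ has first coordinate less than $t-T$. Hence $X_i$ misses $B_t$. □

With one extra bit, a learner can keep the parity of the number of rectangles it has written. On these data sets, its final state then tells whether the program accepts. We use this in both of the following theorems, applying Lemmas 6.1 and 6.2 with $s+1$ bits. Examples that depend on no table may be placed in any fixed segment.

### 6.4. *Three or more dimensions*

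**Theorem 6.2.** *There is a constant $C$ such that every learner with $s$ bits of memory needs*

(a) *at least $R$ passes if $d\ge4$ and $n\ge CR^3s$;*

(b) *at least $R$ passes if $d=3$ and $n\ge CR^5s^2$;*

(c) *$\Omega(\min\{R,\sqrt{n/s}\})$ passes if $d\ge3$.*

*Proof.* We may assume $R\ge2$. Use the path on $k$ nodes, and regard $f_1$ as a constant function. In each program below we restrict $g_1$ to one argument, and $g_T$ to those arguments at which its value exceeds $K/2$. The program then accepts exactly when $z_k>K/2$.

(a) Let $k=T=R$, and let $K$ be the least even integer above $405R^2(s+1)$. Take $W=K$ and $g_t=f_t$. Apply Lemma 6.3(i), and present $X_T,\dots,X_1$ in that order. By Lemma 6.2(a), at least $R$ passes are needed. The size is at most $5TW=O(R^3s)$.

(b) Keep $k$, $T$ and $K$, but take $W=K^2$. Encode a pair $(u,w)\in[K]^2$ as $(u-1)K+w$. If $T-t$ is odd, let $g_t(u)=(u,f_t(u))$ for $u\in[K]$. This map is increasing whatever $f_t$ is. If $T-t$ is even, let $g_t(u,w)=f_t(w)$. Apply Lemmas 6.3(ii) and 6.2(a) as before. The size is $O(R^5s^2)$.

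(c) Let $k=\min\{\lceil R/2\rceil,\lfloor c\sqrt{n/s}\rfloor\}$ for a small constant $c$. The claim is trivial unless $k\ge2$. Let $W=K$ be the least even integer above $810k(s+1)$, and let $T=2k-1\le R$. Take $g_{2i-1}=f_i$, and let each $g_{2i}$ be the identity. Lemma 6.3(ii) applies, with $5TW=O(k^2s)\le n$. Present the examples determined by even-numbered tables first. Lemma 6.1 with $m=1$ gives $P>(k-1)/2$. □

### 6.5. *The plane*

In the plane, Lemma 6.3 allows only order-preserving steps. We can replace $u$ by $(u,f(u))$, but we cannot then discard $u$. Keeping every label would make the data set exponentially large. However, the inverse of an increasing map is increasing, so a label can be erased as long as its parents are still present. This is exactly the rule of the reversible pebble game.

Pebbling a path reversibly takes a logarithmic number of pebbles, so the width is polynomial only if the labels are short. A short label can be guessed. We therefore use a graph in which a long jump ahead requires many guesses at once.

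**Theorem 6.3.** *For every $\varepsilon\in(0,1)$ there are constants $c$ and $R_0$ with the following property. If $d\ge2$, $R\ge R_0$ and $n\ge(Rs)^c$, then every learner with $s$ bits of memory needs at least $R^{1-\varepsilon}$ passes.*

*Proof.* Fix an integer $j$ with $(2j)^{\varepsilon/2}\ge12$. Let $R_0=(2j)^{2/\varepsilon}$ and $\ell=\lfloor\log_{2j}R\rfloor$.

*The graph.* The nodes are the $k=j^\ell$ words of $[j]^\ell$, in lexicographic order. A *block* of level $i$ consists of the words with a given prefix of length $\ell-i$. Its *end* is its last node. A block $G$ of positive level divides into consecutive sub-blocks $G_1,\dots,G_j$. Whenever $a<b$, make the end of $G_a$ a parent of every node of $G_b$. There are no other parents.

All nodes of a block have the same parents outside it, which we call its *outer parents*. The outer parents of $G_b$ are those of $G$ together with the ends of $G_1,\dots,G_{b-1}$.

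*The graph resists guessing.* Write $\rho=\rho_\ell$. Let $e_G(r)$ be the number of outer parents $u$ of $G$ with $\rho(u)\ge r$, and put
$$\Phi(G)=\sum_{r=1}^{\rho(\text{end of }G)}2^{-e_G(r)}.$$
We prove by induction that $\Phi(G)\ge2^{-\ell}(j/3)^i$ for every block of level $i$.

*Base case.* If $G=\{t\}$, then $e_G(\rho(t))<\ell$ by the definition of $\rho$, so the last term of the sum is enough.

*Induction step.* Let $r_a$ be the value of $\rho$ at the end of $G_a$, so that the sum for $G$ runs up to $r_j$. Put $c_a(r)=|\{b<a:r_b\ge r\}|$. Then $e_{G_a}(r)=e_G(r)+c_a(r)$. Let $q$ be the number of indices $a$ with $r_a>r_j$.

Suppose first that $q\ge j/3$. Since $c_j(r)\ge q$ for every $r\le r_j$, we have $\Phi(G)\ge2^q\,\Phi(G_j)\ge(j/3)\,\Phi(G_j)$.

Suppose instead that $q<j/3$, so that more than $2j/3$ indices have $r_a\le r_j$. For fixed $r$, the indices $a$ with $r_a\ge r$ have distinct values of $c_a(r)$. Hence
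$$\sum_{a:\,r_a\le r_j}\Phi(G_a)\le\sum_{r=1}^{r_j}2^{-e_G(r)}\Big(1+\frac12+\frac14+\cdots\Big)=2\Phi(G).$$
In both cases $\Phi(G)\ge(j/3)\min_a\Phi(G_a)$, which completes the induction.

The whole graph has no outer parents, so its $\Phi$ equals $\rho(k)$. By the choice of $j$ and $R_0$,
$$\rho(k)\ge(j/6)^\ell\ge(2j)^{\ell(1-\varepsilon/2)}\ge(R/2j)^{1-\varepsilon/2}\ge R^{1-\varepsilon}.\tag{1}$$

*The graph can be pebbled quickly.* A *move* places or removes a pebble on a node whose parents all carry pebbles. Following Bennett (1989), define $\mathrm{Flip}(G)$ recursively. At level 0 it makes a move on the single node of $G$. At higher levels it calls $\mathrm{Flip}$ on
$$G_1,\ G_2,\ \dots,\ G_j,\ G_{j-1},\ \dots,\ G_1 .$$

Suppose that the outer parents of $G$ are pebbled, and that no node of $G$ other than possibly its end is pebbled. By induction on the level $i$, every recursive call starts under the same conditions, all moves are legal, and the net effect is to change only the end of $G$. There are $(2j-1)^i$ moves. At most $i(j-1)+1$ pebbles are in $G$ at any time, because each sub-block other than the active one holds at most one.

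Starting from the empty graph, we obtain $T=(2j-1)^\ell\le R$ moves. They use at most $j\ell$ pebbles and leave a single pebble, on node $k$. The moves do not depend on the tables.

*The program.* A *state* assigns a letter of $[K]$ to each pebbled node. We write it as a word, in increasing order of the nodes. Identify each word with its lexicographic rank among words of the same length. This rank lies in $[W]$, where $W=K^{j\ell}$.

Consider a move that places a pebble on $t$. Split the state as $xy$, where $x$ belongs to the nodes before $t$. Then $x$ includes an address for $t$, and we write $f_t(x)$ for the entry at that address. Represent the move by the map
$$xy\ \longmapsto\ x\,f_t(x)\,y .$$
This map is strictly increasing for every table $f_t$. If two words differ in $x$, that difference decides the order both before and after the insertion. If they agree in $x$, they receive the same letter, and $y$ decides the order. Represent a move that removes a pebble from $t$ by the inverse of the corresponding insertion. It is a strictly increasing partial map.

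We obtain maps $g_1,\dots,g_T$, each depending on one table. Starting from the empty word, the state is always the word of true labels of the pebbled nodes. So every step is defined, and the last state is $z_k$.

Replace $g_T$ by a constant map whose domain is the upward closure of $\{u:g_T(u)>K/2\}$. Because the original $g_T$ is increasing, the new program accepts exactly when $z_k>K/2$. Lemma 6.3(iii) now gives a planar data set with $\mathrm{opt}\le R$. Group its sets $X_1,\dots,X_T$ by the table on which they depend, and present the groups in the order $f_k,\dots,f_1$.

*The parameters.* Put $Y=675R^3(s+1)$, and let $K$ be the least even integer with $(5K/6)^\ell>Y$. Suppose that $P<R^{1-\varepsilon}$. Then $P<\rho_\ell(k)$ by (1), and $k,P\le R$. This contradicts Lemma 6.2(b) with $h=\ell$.

It remains to bound the size. We have $K\le4Y^{1/\ell}$ and $4^\ell\le R$. Therefore $5TW\le5R(RY)^j\le(Rs)^c$, for a constant $c$ depending only on $j$. □

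Taking $\varepsilon=1/2$ and $R=\lfloor n^\delta\rfloor$ for a small constant $\delta>0$ gives the answer to the open problem.

**Corollary 6.1.** *For every fixed $d\ge2$, a learner whose memory is bounded by a polynomial in $R$ and $\log n$ needs $n^{\Omega(1)}$ passes in the worst case.*

## 7. Conclusions

Table 1 collects the bounds. The lower bounds hold for all randomized learners. The upper bounds assume $CR\le S\le n$, and those for $d\ge2$ come from the algorithms of Heath *et al.* (1996).

Table 1. Passes required with $S$ locations or $s$ bits, where $\lambda=\log((S/R)\log n)$.

| Dimension | Condition | Lower bound | Upper bound |
|---|---|---|---|
| $1$ | $R\le n^{0.99}$ | $\Omega(\min\{R,\log n/\lambda\})$ | $O(\min\{R,\log n/\lambda\})$ |
| $2$ | $n\ge(Rs)^{c(\varepsilon)}$, $R\ge R_0(\varepsilon)$ | $R^{1-\varepsilon}$ | $R+1$ |
| $3$ | $n\ge CR^5s^2$ | $R$ | $R+1$ |
| $\ge4$ | $n\ge CR^3s$ | $R$ | $R+1$ |
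| $\ge3$ | none | $\Omega(\min\{R,\sqrt{n/s}\})$ | $O(\min\{R,n/S\})$ |

The contrast between dimensions is large. Suppose that $R=n^{0.1}$ and the learner can store $\sqrt n$ examples. On the line, a constant number of passes suffices. In four dimensions, the learner needs one pass for every rectangle.

Three questions remain open. We do not know whether $R^{1-\varepsilon}$ can be replaced by $\Omega(R)$ in the plane on data sets of polynomial size. For $d\ge3$ and $s$ much larger than $n/R^2$, there is a gap between $\sqrt{n/s}$ and the upper bound. Finally, our bounds for $d\ge2$ use the requirement that the nest be of minimum size, and they do not address nests that are only approximately minimum.

## Appendix: Labelling with limited memory

By averaging, we may fix the random string of the algorithm. The *transcript* is the sequence of memory states at the ends of the segments. Any work done at the end of a pass counts as part of its last segment. Mutual information is measured in bits.

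Call a value *likely* for a distribution on $[K]$ if its probability exceeds $6/(5K)$. We twice use the following observation:

(∗) Within any set of $K/2$ values, those that are not likely have total probability at most $3/5$.

**Lemma A.1.** *Let $Y$ be an array of independent uniform entries in $[K]$, and let $V$ be a random variable. Call an entry* exposed *if its actual value is likely for its distribution given $V$. The expected number of exposed entries is at most $45\,I(Y;V)$.*

*Proof.* Put $\varphi(x)=x\ln x-x+1\ge0$. The divergence of a distribution $\mu$ from the uniform one, in natural units, is $K^{-1}\sum_y\varphi(K\mu(y))$. The ratio $\varphi(x)/x$ increases for $x>1$, and at $x=6/5$ it equals $\ln(6/5)-1/6>1/64$. So the likely values have total probability at most 64 times the divergence. Averaging over $V$, entry $Y_a$ is exposed with probability at most $(64\ln2)\,I(Y_a;V)\le45\,I(Y_a;V)$. By independence, $\sum_aI(Y_a;V)\le I(Y;V)$. □

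*Proof of Lemma 6.1.* Write the transcript as $M=(M_1,\dots,M_{k-1})$, padding it with empty messages. Its entropy is at most $2Ps$. The message $M_i$ is determined by the earlier messages and the tables whose parity is opposite to that of $i$.

Choose $J\in[m]$ uniformly and independently, and let $Z_1,\dots,Z_k$ be the labels of system $J$. Put
$$U_0=J,\qquad V_i=(U_{i-1},M_i),\qquad U_i=(V_i,Z_i).$$
After $J$, each successive item imposes a condition on tables of one parity only. Hence, given any $U_i$ or $V_i$, the odd-numbered tables are independent of the even-numbered ones. In particular, $Z_i$ has the same distribution given $V_i$ as given $U_{i-1}$. Let $\eta_i$ be the probability that $Z_i$ is likely for this distribution. Clearly $\eta_1=0$.

For $i<k$, let $Y_i$ consist of the $K$ entries of $f^J_{i+1}$ whose addresses agree with the labels at all parents other than $i$. Index these entries by the value assigned to $i$. Let $F_i$ be the set of indices exposed given $V_i$. Given $V_i$, the array $Y_i$ is independent of $Z_i$. Therefore $Z_{i+1}=Y_i(Z_i)$ is likely given $U_i$ exactly when $Z_i\in F_i$, and
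$$\eta_{i+1}\le\eta_i+\frac6{5K}\,\mathbb E|F_i|\le\eta_i+\frac{54}K\,I(Y_i;V_i).$$

Here Lemma A.1 applies because $Y_i$ is uniform. It is also independent of $(J,f^J_{\le i})$, and $V_i$ is a function of $(J,f^J_{\le i},M)$. Thus $I(Y_i;V_i)\le I(f^J_{i+1};M\mid J,f^J_{\le i})$. By the chain rule and the independence of the systems, these terms sum to at most
$$I(f^J;M\mid J)=\frac1m\sum_{c=1}^m I(f^c;M)\le\frac{2Ps}m .$$
So $\eta_k\le108Ps/(mK)$.

The answer reported for system $J$ is a function of $U_{k-1}$. By (∗) it is correct with probability at most $3/5+\eta_k$. Hence $\eta_k\ge1/15$, and $mK\le1620Ps$. □

*Proof of Lemma 6.2.* Each state in the transcript is determined by the preceding state and one table. Given any prefix of the transcript, the tables are therefore independent, and the distribution of $f_t$ changes only when its own segment is read. Let $\mu_{r,t}$ be this distribution after $r$ readings.

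Say that node $t$ is *known at time $r$* if the entry of $f_t$ at the true address has a value that is likely for that entry under $\mu_{r,t}$. No node is known at time 0. For $1\le r\le P$, let $E_{r,t}$ be the event that $t$ is known at time $r$, while at least $h$ of its parents are not known at time $r-1$. We claim that
$$\Pr[E_{r,t}]\le45\,rs\left(\frac6{5K}\right)^h.\tag{2}$$

Let $V$ be the transcript through the $r$th reading of the segment of $f_t$. A state produced by any other segment is independent of $f_t$ given the earlier transcript. The chain rule thus gives $I(f_t;V)\le rs$. By Lemma A.1, the set $F$ of addresses of $f_t$ exposed given $V$ has expected size at most $45rs$.

Condition on $V$ and $f_t$. This fixes $F$. The segments of $f_1,\dots,f_{t-1}$ come later in the pass, so these tables are independent with distributions $\mu_{r-1,1},\dots,\mu_{r-1,t-1}$. Fix $a\in F$, and reveal $z_1,\dots,z_{t-1}$ in order. Just before $z_u$ is revealed, its address is determined, and $z_u$ is distributed as that entry is under $\mu_{r-1,u}$.

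Call a parent $u$ of $t$ a *risk* if the value $a_u$ is not likely for this distribution. Whether $u$ is a risk is decided before $z_u$ is revealed. At a risk, $z_u=a_u$ has conditional probability at most $6/(5K)$. If $a$ is the true address of $t$, the risks are exactly the parents not known at time $r-1$. So for $E_{r,t}$ to occur with true address $a$, there must be at least $h$ risks, and the first $h$ must all agree with $a$. This has probability at most $(6/5K)^h$. Summing over $a\in F$ and averaging proves (2).

Next, condition on the whole transcript and on $f_1,\dots,f_{k-1}$. This fixes the reported answer and the true address of $k$. By (∗), the algorithm succeeds with probability at most $3/5+\Pr[k\text{ is known at time }P]$. So $k$ is known at time $P$ with probability at least $1/15$.

(a) Take $h=1$, and add idle passes so that $P=k-1$. Node 1 is not known at time 0. If node $k$ is known at time $k-1$, then $E_{t-1,t}$ must therefore occur for some $t$ with $2\le t\le k$. By (2),
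$$\frac1{15}\le\sum_{t=2}^k\frac{54(t-1)s}K\le\frac{27k^2s}K .$$

(b) Suppose that no event $E_{r,t}$ occurs. We show by induction on $r\le P$ that no node $t$ is known at a time $r<\rho_h(t)$. This is true for $r=0$. If $1\le r<\rho_h(t)$, then at least $h$ parents $u$ have $\rho_h(u)\ge r$. By induction they are not known at time $r-1$, so $t$ is not known at time $r$. In particular, $k$ is not known at time $P$. Summing (2) over all $r$ and $t$ now gives $1/15\le45kP^2s\,(6/5K)^h$. □
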